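\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage{enumerate}
\usepackage[top=1.2in,bottom=1.2in,left=1in,right=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newenvironment{informal}[1]
{\par\medskip\noindent\textbf{Theorem~\ref{#1} (informal).}\ \itshape}{\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{How Much Randomness Is Needed in Repeated Zero-Sum Games\\ with One-Sided Imperfect Monitoring?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated zero-sum game with perfect monitoring, a fixed payoff that cannot be guaranteed without randomness costs a number of random bits linear in the number $n$ of stages. Each move shows the opponent the randomness that went into it, and the game gives none back. When the players receive signals, some randomness stays hidden and can be used again, and the play itself may supply more.

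We study the number of random bits that a player needs to guarantee a fixed average payoff below the value of a finite zero-sum game with signals. We assume that she observes the actions of her opponent, who is computationally unbounded. The signals are otherwise arbitrary and may depend on both actions. We find two explicit payoff thresholds. Above the upper one the number of bits is linear, and we give the exact constant. Below it, $O(\sqrt n)$ bits suffice. Above the lower threshold, $\Omega(\log n)$ bits are necessary. Below it, $O(\log n)$ bits suffice, and $O(1)$ bits suffice if she also observes her opponent's signals.

A one-stage max-min formula determines the number of bits up to a constant factor, an additive $O(\log n)$, and an arbitrarily small change in the target payoff. The bounds $\log n$ and $\sqrt n$ are both attained by matching pennies with suitable signals, and for every integer $k\geq2$ some game needs $\Theta(n^{1/k})$ bits.
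\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Optimal play in a zero-sum game usually calls for a mixed strategy, and a player who has to play the game $n$ times may run out of coins. Against an unbounded opponent there is no remedy: with $o(n)$ random bits she can guarantee, asymptotically, no more than with none~\cite{NO00,BF11,HNU}. Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU} asked in which repeated games limited randomness can be used. They set the zero-sum games, whose equilibria need linear entropy, against a class of general games with equilibria of constant entropy. Arthaud~\cite{Art24} later proved a zero--one law, by which a repeated game either has Nash equilibria of entropy $O(1)$ or needs entropy $\Omega(n)$.

These results concern games with perfect monitoring and no chance moves, where randomness can only be spent. In many games the opponent sees a move only partly, so its randomness is not used up. A player may also see things that her opponent does not, such as a card that is never shown, and use them as coins later. How much she loses and how much she gains then depend on what \emph{both} players do.

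Take matching pennies, and suppose that whenever the row player wins a stage she is privately handed $j$ fresh random bits. If she starts without randomness, she never wins and never receives any. How many bits must she bring to win $49\%$ of the $n$ stages in expectation? The answer is $\Theta(n)$ for $j=1$, it is $\Theta(\sqrt n)$ for $j=2$, and it is $O(1)$ for $j=3$. So with signals, limited randomness can be used even in zero-sum games, and there is no zero--one law. This paper finds the law that takes its place.

\subsection{Our Results}

We consider a finite zero-sum game of value $v$ between a row player, Rowena, and a column player, Colin. After each stage both receive private signals, whose joint distribution is an arbitrary function of the two actions. Our one assumption on the monitoring is that \emph{Rowena observes Colin's actions}. Colin's randomness and computing power are unlimited. For a fixed target $w<v$, let $R_n(w)$ be the least number of random bits with which Rowena can guarantee an expected average payoff of $w$ over $n$ stages. For $w$ close to $v$, this is the randomness that she needs in an approximate Nash equilibrium.

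\paragraph{The gap below linear randomness.}
Our first result says when sublinear randomness can be used. It also shows that sublinear randomness can then be cut to $O(\sqrt n)$.

\begin{informal}{thm:sqrt}
There is an explicit threshold $v_1\leq v$ such that $R_n(w)=O(\sqrt n)$ for $w<v_1$, and $R_n(w)=(\gamma(w)+o(1))n$ with an explicit $\gamma(w)>0$ for $v_1<w<v$.
\end{informal}

\paragraph{The gap above constant randomness.}
There is a second gap at the other end of the scale. Call the signals \emph{transparent} if Rowena's signal tells her what Colin's signal was.

\begin{informal}{thm:log}
There is an explicit threshold $v_0\leq v_1$ such that $R_n(w)=\Omega(\log n)$ for $v_0<w<v$. For $w<v_0$ we have $R_n(w)=O(\log n)$, and $R_n(w)=O(1)$ if the signals are transparent.
\end{informal}

\noindent
Thus, with transparent signals, every target below $v$ other than $v_0$ and $v_1$ falls in one of three classes:
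\[
R_n(w)=O(1),\qquad \Omega(\log n)\leq R_n(w)\leq O(\sqrt n),\qquad R_n(w)=\Theta(n).
\]
Rates such as $\log\log n$ and $n^{2/3}$ do not occur at these targets.

\paragraph{The order of growth.}
Shannon entropy locates $v_1$, but it does not separate the sublinear rates. They are governed by a quantity $K_n(w)$ that is defined by a max-min problem over the mixed actions of a \emph{single} stage.

\begin{informal}{thm:order}
For every $0<w<v$ and every small $\eps>0$, the number $1+R_n(w)$ is $\Omega(K_n(w-\eps))$ and $O(K_n(w+\eps)+\log n)$. For all but finitely many $w$ it equals $n^{\alpha+o(1)}$ for some $\alpha\in[0,\frac12]\cup\{1\}$.
\end{informal}

\paragraph{The case of matching pennies.}
Neither gap can be widened, and the middle class contains infinitely many rates.

\begin{informal}{thm:examples}
Matching pennies with suitable transparent signals needs $\Theta(\log n)$ bits, and with other transparent signals it needs $\Theta(\sqrt n)$ bits. For every integer $k\geq2$, an extension of matching pennies needs $\Theta(n^{1/k})$ bits.
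\end{informal}

\paragraph{The proofs.}
Both directions follow one potential, the $\ell_{1+\theta}$ norm of Colin's belief about what Rowena knows. Here $1/\theta$ is roughly the number of bits that she holds. In each stage the expected norm is multiplied by a factor that depends only on one mixed action and on Colin's action. Rowena's strategy keeps this factor below the growth factor of her payoff surplus, so Colin can learn her secrets only by paying her in proportion. Colin's strategy keeps the norm close to $1$, which limits how much he pays. In the analysis of her strategy we discard the very likely entries of his belief, and in his strategy we discard the very unlikely ones. All upper bounds except the $O(1)$ bound are shown to be achieved by polynomial-size circuits, and none uses a cryptographic assumption.

\subsection{Other Related Work}

Neyman and Okada~\cite{NO00} found the value of a repeated zero-sum game with perfect monitoring for a player with a linear entropy budget. Gossner and Vieille~\cite{GV02} let the player observe a private i.i.d.\ source. Valizadeh and Gohari let that source leak to the opponent and brought random hashing to the problem~\cite{VG19a}. They also bounded the rate at which the value converges, using R\'enyi entropies~\cite{VG19b}.

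The closest model is that of Gossner and Tomala~\cite{GT07}, where a team produces and spends secret correlation under imperfect monitoring. The one-stage entropy balance in Definition~\ref{def:gain} is taken from this line of work, and so is the argument for the linear lower bound in Theorem~\ref{thm:sqrt}. In these papers the opponent does not control the supply or the leakage of randomness. Here he influences both, and he may be able to keep a player who has lost her secrets from ever gaining new ones. That is why a sublinear seed can matter.

The factor $L_\theta$ below is a form of Gallager's function~\cite{Gal65}, and the expected norm of a belief is a form of Arimoto's conditional entropy~\cite{Ari77}. Tracking a R\'enyi quantity of order close to $1$ through a sequential process, with a tilted distribution at each step, is also the method behind entropy accumulation~\cite{DFR20}, where it gives an error of order $\sqrt n$. Rowena's use of one linear inequality in each stage follows Blackwell's approachability~\cite{Bla56}. Her dependence on the accumulated surplus resembles the strategy of Blackwell and Ferguson for the Big Match~\cite{BF68}. Kalyanaraman and Umans~\cite{KU07} studied a different way to save random bits, in an online algorithm for repeated games.

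\section{Notation and Background}

\subsection{Game Theoretic Background}

\begin{definition}[game with signals]
A \emph{zero-sum game with signals} $G=\langle A,B,S,T,u,q\rangle$ consists of
\begin{itemize}
\item finite sets $A,B$ of actions and finite sets $S,T$ of signals, for Rowena and Colin respectively,
\item a payoff function $u:A\times B\to[0,1]$, which Rowena maximizes and Colin minimizes,
\item a distribution $q(\cdot,\cdot\mid a,b)$ on $S\times T$ for each $(a,b)\in A\times B$.
\end{itemize}
The signals are \emph{transparent} if there is a map $\varphi:S\to T$ such that $q(s,t\mid a,b)=0$ unless $t=\varphi(s)$.
\end{definition}

For a mixed action $x\in\Delta(A)$ we write $u(x,b)=\sum_a x_a u(a,b)$. The value of $G$ is $v=\max_x\min_b u(x,b)$.

\begin{definition}[$n$-stage repeated game]
In each of $n$ stages the players simultaneously choose $a$ and $b$, and a pair $(s,t)$ is drawn from $q(\cdot,\cdot\mid a,b)$. Rowena observes $b$ and $s$. Colin observes $t$. Both remember their own actions and observations. The payoff is the average of the $n$ stage payoffs.

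An \emph{$r$-bit strategy} of Rowena starts with a uniform seed in $\{0,1\}^r$. Her \emph{secret} $\omega$ after $m$ stages consists of the seed and $s_1,\dots,s_m$. Her next action is a deterministic function of $\omega$ and $b_1,\dots,b_m$. A strategy of Colin chooses his next action from the \emph{history} $h=(b_1,t_1,\dots,b_m,t_m)$.
\end{definition}

\begin{definition}[randomness complexity]
A strategy of Rowena \emph{guarantees} $w$ if its expected payoff is at least $w$ against every strategy of Colin. We denote by $R_n(w)$ the least $r$ for which some $r$-bit strategy guarantees $w$ in the $n$-stage game.
\end{definition}

It is enough to consider deterministic strategies of Colin. In an $\eps$-Nash equilibrium, Rowena's strategy guarantees $v-2\eps$. Conversely, a strategy that guarantees $v-\eps$ forms an $\eps$-Nash equilibrium with an optimal strategy of Colin. So the least number of bits that she uses in an $\eps$-Nash equilibrium lies between $R_n(v-2\eps)$ and $R_n(v-\eps)$.

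\subsection{Information Theoretic Background}

Entropy $H$ and mutual information $I$ are measured in nats, and $\log$ is the binary logarithm. Asymptotic notation hides constants that may depend on $G$, $w$ and $\eps$, but not on $n$. A mixed action $x$ and an action $b$ define a random triple $(a,s,t)$ with distribution $x_a\,q(s,t\mid a,b)$.

\begin{definition}[entropy gain]\label{def:gain}
The \emph{entropy gain} of $x$ against $b$ is
\[
D(x,b)=H(s,t\mid a)-H(t)=H(s\mid a,t)-I(a;t).
\]
\end{definition}

This is the new randomness that Rowena receives in secret, less what Colin learns about her action. We also need a finer measure.

\begin{definition}[leakage factor]
For $\theta\in(0,1]$, the \emph{leakage factor} of $x$ against $b$ is
\[
L_\theta(x,b)=\sum_{t}\Big(\sum_{a,s}x_a\,q(s,t\mid a,b)^{1+\theta}\Big)^{1/(1+\theta)}.
\]
The action $b$ is \emph{harmless} for $x$ if $\sum_t\max\{q(s,t\mid a,b):a\in\supp x,\ s\in S\}\leq1$.
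\end{definition}

For example, $b$ is harmless if it gives constant signals. It is also harmless if it reveals which of two actions Rowena took and hands her one fresh bit. The next lemma is proved in Appendix~\ref{app:leakage}. We write $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:leak}
There are constants $C_0,c_0>0$, depending only on $G$, such that the following hold for all $x,x',b$ and $\theta\in(0,1]$. Here $Q$ ranges over the distributions on $T$ that are positive on the support of $t$, and $\zeta_Q$ is the random variable $\ln\big(q(s,t\mid a,b)/Q(t)\big)$.
\begin{enumerate}[(a)]
\item $|L_\theta(x,b)-1+\theta D(x,b)|\leq C_0\theta^2$.
\item $|L_\theta(x,b)-L_\theta(x',b)|\leq|T|\cdot\norm{x-x'}_1^{1/2}$.
\item $L_\theta(x,b)^{1+\theta}\leq\E[e^{\theta\zeta_Q}]$ for every $Q$.
\item $L_\theta(x,b)^{1+\theta}\geq1-\theta D(x,b)+\frac{\theta^2}{2}\E[(\zeta_Q)_+^2]$ for some $Q$.
\item If $b$ is harmless for $x$, then $L_\theta(x,b)\leq1$ and $D(x,b)\geq0$.
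\item If $D(x,b)\leq0$, then $L_\theta(x,b)\geq1$. If in addition $b$ is not harmless for $x$ and all nonzero entries of $x$ are at least $\eta$, then $L_\theta(x,b)\geq1+c_0\eta\theta^2$.
\end{enumerate}
\end{lemma}

\paragraph{Weights on secrets.}
Fix $\theta\in(0,1]$ and put $\bar\theta=\theta/(1+\theta)$. Let $\nu$ be a nonnegative vector indexed by secrets. Its \emph{mass} is $\norm\nu_1$ and its \emph{norm} is $\norm\nu=(\sum_\omega\nu(\omega)^{1+\theta})^{1/(1+\theta)}$. The norm is at most the mass. The uniform distribution on $r$-bit seeds has norm $2^{-r\bar\theta}$. If $\nu\neq0$, the \emph{share} of $\omega$ is $(\nu(\omega)/\norm\nu)^{1+\theta}$. The shares sum to $1$.

Suppose that Rowena plays $f(\omega)$ when her secret is $\omega$. The \emph{plain mixed action} is the distribution of $f(\omega)$ when $\omega$ is drawn in proportion to $\nu$. The \emph{tilted mixed action} is its distribution when $\omega$ is drawn according to the shares. The \emph{update} of $\nu$ after $(b,t)$ is the vector
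\[
\nu^{b,t}(\omega,s)=\nu(\omega)\,q(s,t\mid f(\omega),b).
\]

Start from the uniform distribution on seeds and update along a history $h$. If $h$ is consistent with a deterministic strategy of Colin, the result is the vector of joint probabilities $\Pr[\omega,h]$ under that strategy. We will also \emph{delete} secrets along the way, by setting their entries to zero. The resulting vector $\nu_h$ then satisfies $\nu_h(\omega)\leq\Pr[\omega,h]$.

\begin{lemma}\label{lem:norm}
Let $\nu\neq0$, and let $\tilde x$ be the tilted mixed action.
\begin{enumerate}[(a)]
\item For every $b$, we have $\sum_t\norm{\nu^{b,t}}_1=\norm\nu_1$ and $\sum_t\norm{\nu^{b,t}}=L_\theta(\tilde x,b)\,\norm\nu$.
\item Deleting a secret $\omega$ of share $\tau$ lowers the norm by at least $\frac12\tau^{\bar\theta}\nu(\omega)$ and at most $\tau^{\bar\theta}\nu(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first identity holds because $q$ is a distribution. Grouping the secrets by their actions gives
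\[
\norm{\nu^{b,t}}^{1+\theta}=\norm\nu^{1+\theta}\sum_{a,s}\tilde x_a\,q(s,t\mid a,b)^{1+\theta},
\]
which proves the second. In (b) the norm drops by $(1-(1-\tau)^{1/(1+\theta)})\norm\nu$. This lies between $\frac12\tau\norm\nu$ and $\tau\norm\nu$, and $\tau\norm\nu=\tau^{\bar\theta}\nu(\omega)$.
\end{proof}

\section{Low-Randomness Strategies in Repeated Games with Signals}

All our upper bounds come from the following proposition. It turns a family of one-stage inequalities into a strategy for the repeated game. The parameter $\rho$ is needed only for linear randomness, and may be taken to be $1$ on a first reading.

\begin{proposition}\label{prop:upper}
Let $w\in[0,1]$, $\theta\in(0,1]$, $0<\delta\leq\eps<1$ and $\rho\geq1$. Suppose that for every real $N\in(0,3n]$ there is a mixed action $x_N$ such that
\begin{equation}\label{eq:hyp}
u(x_N,b)+N\big(1-L_\theta(x',b)/\rho\big)\geq w
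\end{equation}
for all $b$ and all $x'$ with $\supp x'\subseteq\supp x_N$ and $\norm{x'-x_N}_1\leq\delta$. Then Rowena can guarantee $w-4\eps$ in the $n$-stage game with
\[
r=\frac{1+\theta}{\theta}\Big(n\log\rho+\log\frac{6}{\eps^2}\Big)+\log\frac{n}{\delta^2}+O(1)
\]
bits, where the $O(1)$ term depends only on $G$. The strategy is computed by a circuit of size polynomial in $n$, $r$ and $1/\eps$. If the signals are transparent and the circuit size is not restricted, then $\log(n/\delta^2)$ can be replaced by $\log(1/\delta^2)$.
\end{proposition}

\begin{proof}
\emph{The targets.} Rowena keeps a number $N_m$, her \emph{surplus}. She starts with $N_0=\eps n$. In stage $m+1$ she aims at the \emph{target} $x_{N_m}$. After seeing $b_{m+1}$, she lets $N_{m+1}$ be
\[
N_m+u(x_{N_m},b_{m+1})-w
\]
rounded up to a multiple of $\eps$. The surplus and the target depend only on Colin's past actions. By~\eqref{eq:hyp},
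\begin{equation}\label{eq:ratio}
0<L_\theta(x',b_{m+1})\leq\rho\,N_{m+1}/N_m
\end{equation}
for every $x'$ allowed there. So the surplus stays positive. It grows by at most $2$ in a stage, so it stays in $(0,3n]$. Since $N_n>0$, every sequence of actions of Colin satisfies
\begin{equation}\label{eq:targets}
\frac1n\sum_{m=0}^{n-1}u(x_{N_m},b_{m+1})\geq w-2\eps.
\end{equation}

\emph{The strategy.} Let $\ell$ be the least even integer with $2^\ell>2|A|(|B||T|)^n$, and let $\eta=\delta^2/(16|A|^2\ell)$. We define the strategy one stage at a time, together with a vector $\nu_h$ for every history $h$. The vectors serve only to choose and analyze the strategy. Rowena does not compute them.

To obtain $\nu_h$, take the update of the preceding vector, or the uniform distribution on seeds if $h$ is empty. Then delete secrets of share greater than $\eta$, one at a time, until none is left. If $\nu_h\neq0$, all its shares are at most $\eta$. So are all the numbers $\nu_h(\omega)/\norm{\nu_h}_1$, because the largest of them is at most the largest share.

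We claim that her rule for stage $m+1$ can be chosen so that
\begin{itemize}
\item[($*$)] for every $h$ of length $m$ with $\nu_h\neq0$, the plain and the tilted mixed actions are supported within the support of the target, and are within $\ell_1$ distance $\delta$ of it.
\end{itemize}
Put $\delta'=\delta/(2|A|)$. Encode $(\omega,b_1,\dots,b_m)$ injectively in a field of size $2^d\geq1/\delta'$, and apply a uniformly random polynomial of degree less than $\ell$. The outputs are uniform and $\ell$-wise independent. Map the output to an action in the support of the target, so that each action gets its target probability up to an error of $\delta'$.

Fix $h$, an action $a$, and one of the two ways of weighting the secrets. The total weight assigned to $a$ is a weighted sum of $\ell$-wise independent indicators. The squares of the weights sum to at most $\eta$. Let $Y$ be the deviation of this sum from its mean. Its $\ell$-th moment is the same as under full independence, where Hoeffding's inequality gives $\Pr[|Y|>y]\leq2e^{-2y^2/\eta}$. Hence $\E[Y^\ell]\leq2(\ell/2)!\,(\eta/2)^{\ell/2}\leq(\ell\eta)^{\ell/2}$, and
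\[
\Pr[|Y|>\delta']\leq(\ell\eta/\delta'^2)^{\ell/2}=2^{-\ell}.
\]
By a union bound, some polynomial satisfies ($*$), and we fix it. The whole strategy consists of $n$ such polynomials and a table indexed by the at most $3n/\eps$ values of the surplus. This gives the bound on the circuit size.

If the signals are transparent, Rowena knows $h$. We can then choose a separate polynomial for each $h$, and it suffices that $2^\ell>2|A|$.

\emph{Little mass is deleted.} Fix a deterministic strategy of Colin. All sums below are over the histories consistent with it. Write $N_h$ for the surplus at $h$, and consider
\[
\Psi_m=\sum_{|h|=m}\frac{\norm{\nu_h}}{\rho^mN_h}.
\]
Before any deletion this potential equals $2^{-r\bar\theta}/(\eps n)$. By Lemma~\ref{lem:norm}(a), ($*$) and~\eqref{eq:ratio}, an update does not increase it. By Lemma~\ref{lem:norm}(b), deleting a secret of mass $\mu$ lowers it by at least $\eta^{\bar\theta}\mu/(6n\rho^n)$. The potential is nonnegative, so the total deleted mass is at most
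\[
\frac6\eps\,\rho^n\,(\eta2^r)^{-\bar\theta}.
\]
This is at most $\eps$ once $r\geq\log(1/\eta)+(n\log\rho+\log(6/\eps^2))/\bar\theta$, which is the stated number of bits.

\emph{The payoff.} Let $b_h$ be Colin's action at $h$. Since $\nu_h(\omega)\leq\Pr[\omega,h]$, property ($*$) shows that the expected payoff in stage $m+1$ is at least
\[
\sum_{|h|=m}\norm{\nu_h}_1\big(u(x_{N_h},b_h)-\delta\big)\geq\E[u(x_{N_m},b_{m+1})]-\eps-\delta.
\]
Averaging over $m$ and using~\eqref{eq:targets} gives $w-4\eps$.
\end{proof}

\paragraph{When sublinear randomness can be used.}
Suppose that a unit of secret entropy is worth $\lambda\geq0$ units of payoff. A stage is then worth
\[
W(\lambda)=\max_{x\in\Delta(A)}\min_{b\in B}\big[u(x,b)+\lambda D(x,b)\big]
\]
to Rowena. Define
\[
v_1=\inf_{\lambda\geq0}W(\lambda)\qquad\text{and}\qquad
\gamma(w)=\sup_{\lambda>0}\frac{(w-W(\lambda))_+}{\lambda\ln2}.
\]
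We have $v_1\leq W(0)=v$. Since $D$ is bounded, $W(\lambda)\geq v-O(\lambda)$, so $\gamma(w)$ is finite for $w\leq v$. The function $\gamma$ is convex, and hence continuous for $w<v$. It is zero for $w\leq v_1$ and positive for $v_1<w<v$.

\begin{theorem}\label{thm:sqrt}
Let $G$ be a zero-sum game with signals in which Rowena observes Colin's actions, and let $0<w<v$.
\begin{enumerate}
\item If $w<v_1$, then $R_n(w)=O(\sqrt n)$.
\item If $w>v_1$, then $R_n(w)=(\gamma(w)+o(1))n$, and $\gamma(w)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that for every $w'\in(w,v]$,
\begin{equation}\label{eq:linear}
\gamma(w)n\leq R_n(w)\leq\gamma(w')n+O(\sqrt n).
\end{equation}
The first claim follows with $w'=v_1$, and the second by letting $w'$ tend to $w$.

For the lower bound, fix $\lambda>0$ and an $r$-bit strategy. At a history $h$, Colin computes the conditional distribution $x_h$ of Rowena's next action. He plays some $b_h$ with $u(x_h,b_h)+\lambda D(x_h,b_h)\leq W(\lambda)$. Let $\omega_m$ and $h_m$ be the secret and the history after $m$ stages. By the chain rule,
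\begin{align*}
H(\omega_{m+1}\mid h_{m+1})-H(\omega_m\mid h_m)
&=H(s_{m+1},t_{m+1}\mid\omega_m,h_m)-H(t_{m+1}\mid h_m)\\
&=\E[D(x_{h_m},b_{h_m})].
\end{align*}
These differences sum to at least $-r\ln2$. So the expected payoff is at most $W(\lambda)+\lambda r\ln2/n$. As $\lambda$ is arbitrary, guaranteeing $w$ requires $r\geq\gamma(w)n$.

For the upper bound, let $\eps=(w'-w)/6$ and $g=\gamma(w')\ln2$. Then $W(\lambda)+\lambda g\geq w'$ for all $\lambda>0$. For a small constant $c>0$, put
\[
\theta=\frac{c}{\sqrt n},\qquad\rho=\frac1{1-\theta g},\qquad\delta=\Big(\frac{\eps}{3n|T|}\Big)^2.
\]
By Lemma~\ref{lem:leak}(a), $L_\theta(x,b)/\rho\leq1-\theta(D(x,b)+g)+C\theta^2$, where $C$ does not depend on $c$. Let $x_N$ attain $W(N\theta)$. For $N\leq3n$ and all $b$,
\[
u(x_N,b)+N\big(1-L_\theta(x_N,b)/\rho\big)\geq W(N\theta)+N\theta g-3Cc^2\geq w'-\eps,
\]
if $c$ is small enough. By Lemma~\ref{lem:leak}(b), moving the argument of $L_\theta$ by $\delta$ costs at most a further $\eps$. Proposition~\ref{prop:upper} therefore applies at the level $w'-2\eps$, and Rowena guarantees $w'-6\eps=w$. She uses
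\[
\frac{1+\theta}{\theta}\,n\log\rho+O(\sqrt n)=\gamma(w')n+O(\sqrt n)
\]
bits.
\end{proof}

\paragraph{Games without private chance.}
Suppose that Rowena's signal is determined by $a$, $b$ and $t$. This covers public signals and deterministic signals. In this case the zero--one law survives, and she need not observe Colin's actions. Call a mixed action \emph{hidden} if, against each $b$, all the actions in its support give the same distribution of $t$. Let $v^*$ be the maximum of $\min_bu(x,b)$ over the hidden mixed actions $x$.

\begin{corollary}
Suppose that $s$ is a function of $(a,b,t)$. Whether or not Rowena observes Colin's actions, she needs $O(1)$ bits to guarantee any $w<v^*$, and $\Theta(n)$ bits to guarantee any $w\in(v^*,v)$.
\end{corollary}

\begin{proof}
For $w<v^*$, she draws one action from a dyadic approximation of the best hidden mixed action, within its support, and repeats it. Colin's observations are independent of that action. For any $w<v$, she can draw afresh in each stage from a dyadic approximation of an optimal mixed action, using $O(n)$ bits.

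For the lower bound we may let her observe Colin's actions, and it remains to show that $v_1\leq v^*$. Here $D(x,b)=-I(a;t)\leq0$, and pure actions show that $W(\lambda)\geq0$. So a maximizer $x_\lambda$ of $W(\lambda)$ has $I(a;t)\leq1/\lambda$ against every $b$, and $W(\lambda)\leq\min_bu(x_\lambda,b)$. Every limit point of $x_\lambda$ as $\lambda\to\infty$ is hidden. Hence $v_1\leq v^*$.
\end{proof}

Under perfect monitoring only pure actions are hidden, and we recover the linear lower bound for zero-sum games in~\cite{NO00,HNU}.

\section{Exploiting Opponents with Sublinear Randomness}

The entropy argument in Theorem~\ref{thm:sqrt} gives nothing when $w<v_1$. The next proposition is a converse to Proposition~\ref{prop:upper} that works at every scale. Its hypothesis concerns only mixed actions without very small entries, which will be essential for the logarithmic bound.

\begin{proposition}\label{prop:lower}
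Let $w\in[0,1]$ and $\theta,\eps\in(0,1]$, and put $N=4n/\eps$ and $\eta=4^{-1/\theta}$. Suppose that for every mixed action $x$ whose nonzero entries are all at least $\eta$, there is an action $b$ with
\begin{equation}\label{eq:block}
u(x,b)+N\big(1-L_\theta(x,b)\big)\leq w.
\end{equation}
Then $R_n(w+\eps)\geq\eps^2/(12\theta)$.
\end{proposition}

\begin{proof}
Fix an $r$-bit strategy of Rowena. Colin maintains a vector $\nu_h$, starting from the uniform distribution on seeds. Before each stage he deletes secrets of positive share less than $\eta$, one at a time, until none is left. All nonzero entries of the tilted mixed action $\tilde x_h$ are then at least $\eta$. He plays an action $b_h$ that satisfies~\eqref{eq:block} for $\tilde x_h$, observes his signal, and updates the vector. If $\nu_h=0$ he plays arbitrarily, and we omit $h$ from the sums below.

Summing over the histories of length $m$ that are consistent with this strategy, let
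\[
\Phi_m=\sum_{|h|=m}\norm{\nu_h}\qquad\text{and}\qquad
g_m=\sum_{|h|=m}\norm{\nu_h}\big(u(\tilde x_h,b_h)-w\big).
\]
Then $|g_m|\leq\Phi_m\leq1$.

We follow the total norm through the play. It starts at $2^{-r\bar\theta}\geq1-r\theta$. By Lemma~\ref{lem:norm}(a) and~\eqref{eq:block}, the update in stage $j+1$ adds at least $g_j/N$ to it. By Lemma~\ref{lem:norm}(b), a deletion lowers it by at most half of the deleted mass, because $\eta^{\bar\theta}\leq\frac12$. The mass that remains at length $m$ is at least $\Phi_m$, so the mass deleted by then is at most $1-\Phi_m$. Altogether,
\[
\Phi_m\geq1-r\theta+\frac1N\sum_{j<m}g_j-\frac{1-\Phi_m}{2},
\qquad\text{that is,}\qquad
\frac{1-\Phi_m}{2}\leq r\theta-\frac1N\sum_{j<m}g_j.
\]
This has two consequences:
\begin{equation}\label{eq:two}
\sum_{j<n}g_j\leq Nr\theta,\qquad\text{and}\qquad1-\Phi_m\leq2r\theta+\frac{2n}{N}\quad\text{for all }m\leq n.
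\end{equation}

It remains to compare $g_m$ with the true payoff. The quantity $g_m$ is the sum of Rowena's stage payoff minus $w$ over all pairs $(\omega,h)$, with the weights
\[
\nu_h(\omega)\big(\nu_h(\omega)/\norm{\nu_h}\big)^\theta\leq\Pr[\omega,h].
\]
These weights sum to $\Phi_m$. So the expected payoff in stage $m+1$ is at most $w+g_m+(1-\Phi_m)$. By~\eqref{eq:two}, the expected average payoff is at most
\[
w+\frac{Nr\theta}{n}+2r\theta+\frac{2n}{N}\leq w+\frac{6r\theta}{\eps}+\frac\eps2.
\]
This is less than $w+\eps$ unless $r\geq\eps^2/(12\theta)$.
\end{proof}

\subsection{Constant and Logarithmic Randomness}

With a bounded number of bits, Rowena cannot afford even a fair gamble on her secrets, since Colin can repeat it until she is ruined. This suggests the following notion.

\begin{definition}[safe mixed action]
A mixed action $x$ is \emph{safe} if every $b\in B$ has $D(x,b)>0$ or is harmless for $x$. With the convention $\min\emptyset=+\infty$, let
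\[
v_0=\min\Big\{v_1,\ \sup_{x\text{ safe}}\ \min_{b:\,D(x,b)=0}u(x,b)\Big\}.
\]
\end{definition}

Every action of Colin is harmless for a pure action. So pure actions are safe, and $0\leq v_0\leq v_1$.

\begin{theorem}\label{thm:log}
Let $G$ be a zero-sum game with signals in which Rowena observes Colin's actions, and let $0<w<v$.
\begin{enumerate}
\item If $w>v_0$, then $R_n(w)=\Omega(\log n)$.
\item If $w<v_0$, then $R_n(w)=O(\log n)$. If moreover the signals are transparent, then $R_n(w)=O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w>v_0$. If $v_0=v_1$, Theorem~\ref{thm:sqrt} applies, so assume that $v_0<v_1$. We use Proposition~\ref{prop:lower} at the level $v_0$, with $\eps=w-v_0$ and $\theta=4/\log n$. Then $\eta=n^{-1/2}$. Consider a mixed action $x$ whose nonzero entries are at least $\eta$.

If $x$ is safe, some $b$ has $D(x,b)=0$ and $u(x,b)\leq v_0$. By Lemma~\ref{lem:leak}(f), $L_\theta(x,b)\geq1$, so~\eqref{eq:block} holds. If $x$ is not safe, some $b$ that is not harmless has $D(x,b)\leq0$. By Lemma~\ref{lem:leak}(f),
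\[
N\big(L_\theta(x,b)-1\big)\geq c_0N\eta\theta^2\geq1
\]
for all large $n$, and~\eqref{eq:block} holds again. Hence $R_n(w)\geq(\eps^2/48)\log n$ for all large $n$.

Now let $w<v_0$, and put $\eps=(v_0-w)/6$. Choose a safe $x^*$ such that $u(x^*,b)\geq v_0-2\eps$ whenever $D(x^*,b)=0$. Choose $d\in(0,1]$ such that every positive value of $D(x^*,b)$ is at least $d$. By Lemma~\ref{lem:leak}(a) and (b), there are constants $\theta\in(0,1]$ and $\delta\in(0,\eps]$, independent of $n$, such that
\begin{equation}\label{eq:near}
1-L_\theta(x',b)\geq\theta D(x,b)-\eps\theta d/2\qquad\text{whenever }\norm{x'-x}_1\leq\delta.
\end{equation}
We verify~\eqref{eq:hyp} at the level $v_0-2\eps$, with $\rho=1$.

For $N\leq2/(\theta d)$, let $x_N$ attain $W(N\theta)$. By~\eqref{eq:near}, the left side of~\eqref{eq:hyp} is at least $W(N\theta)-\eps\geq v_0-\eps$.

For larger $N$, let $x_N=x^*$. If $D(x^*,b)>0$, then~\eqref{eq:near} gives $N(1-L_\theta(x',b))\geq N\theta d/2\geq1$. Otherwise $b$ is harmless for $x^*$, and so it is harmless for every $x'$ with $\supp x'\subseteq\supp x^*$. Lemma~\ref{lem:leak}(e) then gives $L_\theta(x',b)\leq1$ and $D(x^*,b)=0$, and the latter implies $u(x^*,b)\geq v_0-2\eps$.

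Since $\theta$ and $\delta$ are constants, Proposition~\ref{prop:upper} gives both upper bounds.
\end{proof}

\subsection{The Order of Growth}

The hypotheses of Propositions~\ref{prop:upper} and~\ref{prop:lower} are almost negations of each other. We now measure the scale at which one gives way to the other.

\begin{definition}[critical scale]
For real $N>0$, $\theta\in(0,1]$ and $w<v$, let
\begin{align*}
F(N,\theta)&=\max_{x\in\Delta(A)}\min_{b\in B}\big[u(x,b)+N(1-L_\theta(x,b))\big],\\
K_N(w)&=\sup\big(\{1\}\cup\{1/\theta:\ \theta\in(0,1],\ F(N,\theta)<w\}\big).
\end{align*}
\end{definition}

By Lemma~\ref{lem:leak}(a), $F(N,\theta)\geq v-O(N\theta)$. Therefore
\begin{equation}\label{eq:Kbound}
1\leq K_N(w)\leq1+O(N).
\end{equation}

To rule out oscillation in $N$ we use two published results. Call a real function \emph{definable} if its graph is described by a first-order formula over $(\RR,+,\cdot,<,\exp)$ with real constants. Wilkie~\cite{Wil96} proved that this structure is o-minimal. By the monotonicity theorem~\cite[Chapter~3]{vdD98}, it follows that for every definable function on an interval, one can remove finitely many points so that the function is continuous and monotone on each remaining subinterval. The function $(N,w)\mapsto K_N(w)$ is definable, since it is built from sums, products, real powers, maxima and suprema.

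\begin{theorem}\label{thm:order}
Let $G$ be a zero-sum game with signals in which Rowena observes Colin's actions. Let $0<w<v$ and $0<\eps<\min\{w,v-w\}$. There are $c,C>0$ such that for all large $n$,
\[
c\,K_n(w-\eps)\leq1+R_n(w)\leq C\big(K_n(w+\eps)+\log n\big).
\]
For all but finitely many $w\in(0,v)$, we have $1+R_n(w)=n^{\alpha(w)+o(1)}$, where
\[
\alpha(w)=\lim_{N\to\infty}\frac{\log K_N(w)}{\log N}\in[0,\tfrac12]\cup\{1\}.
\]
\end{theorem}

\begin{proof}
For each fixed target, $K_N$ is eventually monotone in $N$. By~\eqref{eq:Kbound}, it is therefore either bounded or eventually nondecreasing. The ratio $K_{3N}/K_N$ is also definable, so it has a limit. That limit is finite, since otherwise $K_{3^j}$ would grow faster than~\eqref{eq:Kbound} allows. It follows that
\begin{equation}\label{eq:regular}
K_{4n/\eps}=\Omega(K_n)\qquad\text{and}\qquad\sup_{N\leq3n}K_N=O(K_n).
\end{equation}

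For the lower bound, let $N=4n/\eps$. If $K_N(w-\eps)>1$, there is $\theta$ with $1/\theta\geq K_N(w-\eps)/2$ and $F(N,\theta)<w-\eps$. Proposition~\ref{prop:lower} then gives $R_n(w)\geq\eps^2K_N(w-\eps)/24$. So in every case $1+R_n(w)=\Omega(K_N(w-\eps))$, and we apply~\eqref{eq:regular}.

For the upper bound, let $1/\theta=2\sup_{N\leq3n}K_N(w+\eps)$. Then $F(N,\theta)\geq w+\eps$ for all $N\in(0,3n]$. Let $x_N$ attain $F(N,\theta)$, and put $\eps'=\eps/5$ and $\delta=(\eps'/(3n|T|))^2$. By Lemma~\ref{lem:leak}(b), inequality~\eqref{eq:hyp} holds at the level $w+4\eps'$ with $\rho=1$. Proposition~\ref{prop:upper}, with $\eps'$ in place of $\eps$, gives $R_n(w)=O(1/\theta+\log n)$. We apply~\eqref{eq:regular} again.

Finally, $\log K_N(w)/\log N$ is definable and is bounded for large $N$, so the limit $\alpha(w)$ exists. The function $\alpha$ is itself definable, so it is continuous outside a finite set. At a point of continuity, letting $\eps$ tend to $0$ in the two bounds gives $1+R_n(w)=n^{\alpha(w)+o(1)}$. If also $w\neq v_1$, then Theorem~\ref{thm:sqrt} shows that $\alpha(w)\leq\frac12$ or $\alpha(w)=1$.
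\end{proof}

For $w>v_0$, Theorem~\ref{thm:log} lets us add $\log n$ to $K_n(w-\eps)$ in the lower bound. The two sides then differ only in the constants and in the sign of $\eps$.

\section{Games That Need Intermediate Randomness}\label{sec:examples}

In matching pennies each player picks a sign, and Rowena gets $1$ if the signs agree and $0$ otherwise. All the games in this section have value $\frac12$. In all of them, Rowena's signal consists of Colin's signal and the private bits that we mention, so the signals are transparent. The private bits are fresh and uniform.

\paragraph{Matching pennies with a prize.}
In the game $P_j$, Colin sees Rowena's sign, and she receives $j$ private bits whenever the signs agree.

\paragraph{Matching pennies with a noisy view.}
In the game $V$, if Colin plays $+$, he sees Rowena's sign flipped with probability $\frac13$. If he plays $-$, he sees nothing. Rowena receives one private bit when both play $-$.

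\paragraph{Matching pennies on several levels.}
In the game $G_k$, Rowena picks a level $i\in\{1,\dots,k\}$ and a sign. Colin picks a level $j\in\{1,\dots,k+1\}$ and a sign. Rowena gets $1$ if $i=1$ and the signs agree, and $0$ otherwise. The signals are as follows.
\begin{itemize}
\item If $i=j$, Colin sees her sign. She receives two private bits if the signs agree.
\item If $i\neq j$, Colin sees an independent uniform sign. She receives one private bit if $i=j+1$.
\end{itemize}
Colin is not told which case occurred. By choosing level $j$ he exposes her play on that level to a fair gamble. She can insure it by playing level $j+1$ occasionally, but the last level has no insurance.

\begin{theorem}\label{thm:examples}
For every fixed $0<w<\frac12$ and every integer $k\geq1$, the randomness complexity of these games is as follows.
\begin{center}
\def\arraystretch{1.5}
\begin{tabular}{r|c|c|c|c|c}
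Game & $P_3$ & $V$ & $G_k$ & $P_2$ & $P_1$\\
\hline
$R_n(w)$ & $\Theta(1)$ & $\Theta(\log n)$ & $\Theta(n^{1/(k+1)})$ & $\Theta(\sqrt n)$ & $\Theta(n)$
\end{tabular}
\end{center}
\end{theorem}

The proof, in Appendix~\ref{app:pennies}, consists of one-stage computations.

\paragraph{Open problems.}
We have not determined which exponents in $[0,\frac12]$ occur, or what happens exactly at the thresholds. For signals that are not transparent and $w<v_0$, our bounds leave the range from $O(1)$ to $O(\log n)$ open. Finally, Rowena uses Colin's actions to compute her surplus. We do not know whether the gap between $\sqrt n$ and $n$ persists when she has private chance signals but cannot observe those actions.

\appendix

\section{Properties of the Leakage Factor}\label{app:leakage}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Write $z_t(\theta)=\sum_{a,s}x_a\,q(s,t\mid a,b)^{1+\theta}\in[0,1]$, so that $L_\theta(x,b)=\sum_tz_t^{1/(1+\theta)}$. Let $q_{\min}$ be the least positive value of $q$.

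(a) A signal $t$ of probability zero contributes nothing. For every other $t$, the first two derivatives of $\ln z_t$ in $\theta$ are a mean and a variance of numbers in $[\ln q_{\min},0]$, so they are bounded. Hence, on $[0,1]$, the second derivative of $z_t^{1/(1+\theta)}=\exp(\ln z_t/(1+\theta))$ is at most a constant times $z_t^{1/2}(1+|\ln z_t|)^2$ in absolute value. This is bounded uniformly in $x$. At $\theta=0$, the sum over $t$ equals $1$ and its derivative is
\[
\sum_{a,s,t}x_a\,q(s,t\mid a,b)\ln q(s,t\mid a,b)-\sum_tz_t(0)\ln z_t(0)=-D(x,b).
\]
Taylor's theorem gives the claim.

(b) Let $z'_t$ be the quantity defined by $x'$. Then
\[
\big|z_t^{1/(1+\theta)}-(z'_t)^{1/(1+\theta)}\big|\leq|z_t-z'_t|^{1/(1+\theta)}\leq|z_t-z'_t|^{1/2}\leq\norm{x-x'}_1^{1/2}.
\]

(c) By H\"older's inequality, summing over the support of $t$,
\[
\sum_tz_t^{1/(1+\theta)}=\sum_t\big(z_tQ(t)^{-\theta}\big)^{1/(1+\theta)}Q(t)^{\theta/(1+\theta)}\leq\Big(\sum_tz_tQ(t)^{-\theta}\Big)^{1/(1+\theta)}.
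\]
The last sum is $\E[e^{\theta\zeta_Q}]$.

(d) Equality holds in (c) when $Q(t)$ is proportional to $z_t^{1/(1+\theta)}$. For this $Q$, use $e^y\geq1+y+y_+^2/2$ together with
\[
\E[\zeta_Q]=-H(s,t\mid a)+\E[-\ln Q(t)]\geq-H(s,t\mid a)+H(t)=-D(x,b).
\]

(e) Since $b$ is harmless, some distribution $Q$ satisfies $Q(t)\geq q(s,t\mid a,b)$ for all $s,t$ and all $a\in\supp x$. Then $\zeta_Q\leq0$, and (c) gives $L_\theta(x,b)\leq1$ for every $\theta$. Letting $\theta$ tend to $0$ in (a) gives $D(x,b)\geq0$.

(f) The first claim follows from (d). There are finitely many supports and actions $b$. So there is $\beta\in(0,1]$ such that the sum in the definition of harmless is at least $1+\beta$ whenever it exceeds $1$. Take $Q$ from (d). Some outcome $(a,s,t)$ of positive probability then has $q(s,t\mid a,b)\geq(1+\beta)Q(t)$, and its probability is at least $\eta q_{\min}$. Therefore
\[
L_\theta(x,b)^2\geq L_\theta(x,b)^{1+\theta}\geq1+\tfrac12\,\eta\,\theta^2q_{\min}\ln^2(1+\beta).
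\]
Taking square roots completes the proof.
\end{proof}

\section{Matching Pennies with Signals}\label{app:pennies}

Here we prove Theorem~\ref{thm:examples}. Throughout, $0<w<\frac12$. We use the fact that a coin with bias $y\leq\frac12$ has entropy at least $2y\ln2$.

\subsection{Constant and Linear Randomness}

In $P_3$, the uniform mixed action has payoff $\frac12$ and entropy gain $\frac12\ln2$ against both signs. So it is safe, and $v_0=v_1=\frac12$. Theorem~\ref{thm:log} gives $R_n(w)=O(1)$. Without a seed Rowena can be made to lose every stage, so $R_n(w)\geq1$.

In $P_1$, let Colin play a sign to which Rowena gives probability $y\leq\frac12$. The payoff is $y$, and the entropy gain is at most $y\ln2-2y\ln2=-y\ln2$. So $W(1/\ln2)\leq0$ and $v_1=0$. Theorem~\ref{thm:sqrt} gives $R_n(w)=\Theta(n)$.

\subsection{Logarithmic Randomness}

In $V$, a mixed action that is not pure has negative entropy gain against $+$. By Lemma~\ref{lem:leak}(e), it is not safe. Against a pure action, the opposite sign gives entropy gain $0$ and payoff $0$. So $v_0=0$, and Theorem~\ref{thm:log} gives $R_n(w)=\Omega(\log n)$.

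For the upper bound, let $x$ play $-$ with probability $p$, and put $z=2^\theta\in(1,2]$. We apply Lemma~\ref{lem:leak}(c), where $Q$ is the distribution of Colin's signal when Rowena plays $+$. This gives
\begin{align*}
L_\theta(x,-)^{1+\theta}&\leq1-p\Big(1-\frac1z\Big),\\
L_\theta(x,+)^{1+\theta}&\leq1+p\Big(\frac{2z}{3}+\frac1{3z}-1\Big)\leq1+p\Big(1-\frac1z\Big).
\end{align*}
The last step holds because $(z-1)(z-2)\leq0$. Put $\kappa=(1-1/z)/(1+\theta)$. By concavity, $L_\theta(x,-)\leq1-p\kappa$ and $L_\theta(x,+)\leq1+p\kappa$. The choice $p=1/(2+2N\kappa)$ gives
\[
F(N,\theta)\geq\min\{p+Np\kappa,\ 1-p-Np\kappa\}=\tfrac12
\]
for all $N$ and $\theta$. So $K_N=1$ for every target below $\frac12$, and Theorem~\ref{thm:order} gives $R_n(w)=O(\log n)$.

\subsection{Polynomial Randomness}

By Theorem~\ref{thm:order}, it suffices to show that $K_N(w)=\Theta(N^{1/(k+1)})$ in $G_k$ for every $w\in(0,\frac12)$. For a mixed action $x$, let $p_i$ be the probability of level $i$, and put $p_{k+1}=0$. When Colin plays level $k+1$, the leakage factor is $1$ for every $x$.

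\paragraph{Upper bound.}
Put $z=2^\theta$ and $\kappa=(z-1)/2\leq\theta/2$. Let $x$ pick a uniform sign and, independently, a level with $p_{i+1}=\kappa p_i$ for $i<k$. Then $p_1\geq1-\kappa$, so the payoff is at least $\frac12-\frac\theta4$ against every action. Let $b$ be on a level $j\leq k$. Lemma~\ref{lem:leak}(c) with uniform $Q$ gives
\begin{align*}
L_\theta(x,b)^{1+\theta}&\leq\frac{p_j}{2}\Big(z+\frac1z\Big)+\frac{p_{j+1}}{z}+(1-p_j-p_{j+1})\\
&=1+\frac{z-1}{z}\,(\kappa p_j-p_{j+1}).
\end{align*}
This equals $1$ for $j<k$, and it is at most $1+\theta^{k+1}$ for $j=k$. Hence $F(N,\theta)\geq\frac12-\frac\theta4-N\theta^{k+1}$, and $K_N(w)=O(N^{1/(k+1)})$.

\paragraph{Lower bound.}
Let $N\geq1$ and $F(N,\theta)\geq w$, and let $x$ attain the maximum. We show that $N\theta^{k+1}$ is bounded by a constant. Colin's actions on level $k+1$ force $x$ to give probability at least $w$ to each of the two actions on level $1$. Since payoffs are at most $1$, we also have $L_\theta(x,b)\leq1+1/N$ for every $b$. Thus $L_\theta(x,b)^{1+\theta}\leq1+3/N$.

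Fix $j\leq k$. Let $y\leq y'$ be the probabilities of Rowena's two actions on level $j$, and let $\sigma$ be the sign of the one with probability $y$. Let $b=(j,\sigma)$. Colin's signal equals $\sigma$ with probability
\[
\pi=y+\frac{1-p_j}{2}\leq\frac12.
\]
We have $\pi\geq w$, because $y\geq w$ if $j=1$, and $1-p_j\geq p_1\geq2w$ if $j>1$. Moreover,
\[
H(s,t\mid a)=\big(2y+2p_{j+1}+(1-p_j-p_{j+1})\big)\ln2=(2\pi+p_{j+1})\ln2.
\]
Since $H(t)\geq2\pi\ln2$, it follows that $D(x,b)\leq p_{j+1}$.

Take $Q$ from Lemma~\ref{lem:leak}(d). If $Q(-\sigma)\leq\frac78$, then $\zeta_Q\geq\ln\frac87$ whenever Rowena plays $(j,-\sigma)$. This has probability $y'\geq p_j/2$. Otherwise $Q(\sigma)<\frac18$. Every positive value of $q$ is at least $\frac14$, so in this case $\zeta_Q\geq\ln2$ whenever $t=\sigma$. This has probability $\pi\geq w$. In both cases $\zeta_Q\geq\ln\frac87$ with probability at least $wp_j$. With $c=\frac w2\ln^2\frac87$, we get
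\[
1+\frac3N\geq1-\theta p_{j+1}+c\,\theta^2p_j,
\qquad\text{that is,}\qquad
p_{j+1}\geq c\,\theta p_j-\frac{3}{N\theta}.
\]
We apply this for $j=1,\dots,k$. Since $c\theta\leq1$ and $p_1\geq2w$,
\[
0=p_{k+1}\geq2w(c\theta)^k-\frac{3k}{N\theta}.
\]
So $N\theta^{k+1}\leq3k/(2wc^k)$. Every larger $\theta\leq1$ has $F(N,\theta)<w$, and therefore $K_N(w)=\Omega(N^{1/(k+1)})$.

\paragraph{The game $P_2$.}
This is $G_1$ without Colin's second level, so the upper bound carries over. The lower bound used that level only to show that both signs have probability at least $w$. In $P_2$, let $b$ be Rowena's less likely sign, and let $y$ be its probability. The computation above gives $D(x,b)\leq0$, so $L_\theta(x,b)\geq1$ by Lemma~\ref{lem:leak}(f). Hence $y=u(x,b)\geq F(N,\theta)\geq w$. The rest of the argument is unchanged, and $R_n(w)=\Theta(\sqrt n)$. \qed

\end{document}
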